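# ADMISSIBLE IMPROVEMENT OF STEIN-TYPE ESTIMATORS BY FINITELY MANY CORRECTIONS OF A PRIOR

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let $Y$ be a $p$-variate observation with mean $\mu$ from a location family whose known density is positive and decreases faster than every power. Neither normality nor symmetry is assumed, and the loss is quadratic. An estimator is of Stein type if, for large $|Y|$, it differs from $Y$ by a smooth term homogeneous of degree $-1$ and a regular remainder of lower order. It is shown that every inadmissible estimator of Stein type is strictly dominated by an admissible generalized Bayes estimator whose prior is a fixed density plus finitely many point masses. The density depends only on the homogeneous term and the covariance matrix. The masses are found by successive corrections, which stop after finitely many steps. Improvements of this form are dense among all admissible improvements. In particular, for $p\ge3$, minimax estimators of this form are dense among all admissible minimax estimators. Stein's harmonic prior cannot take the place of the fixed density.

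## 1. Introduction

Let $Y=\mu+Z$ be a $p$-dimensional random vector, $p\ge1$, where $\mu$ is unknown and $Z$ has a known density $f$. It is assumed throughout that

$$f>0,\qquad EZ=0,\qquad \sup_z|z|^kf(z)<\infty\quad\text{for every }k\ge0. \tag{1.1}$$

The covariance matrix of $Z$ is denoted by $\Sigma$, and $S=|Y|^2$. An estimator $\delta$ of $\mu$ has the risk

$$R(\delta,\mu)=E_\mu|\delta(Y)-\mu|^2 .$$

Any positive definite quadratic loss reduces to this one by a linear change of coordinates. Domination is called *strict* if the risk is smaller at every $\mu$.

For the normal distribution with $\Sigma=I$ and $p\ge3$, James and Stein [11] improved on $Y$ by

$$\delta^{JS}(Y)=\Big(1-\frac{p-2}{S}\Big)Y. \tag{1.2}$$

Li and Kuo [14] improved on (1.2) by adding a higher power of $1/S$ to the factor. Akai [1] continued this process with estimators of the form

$$\Big(1-\frac{b}{a+S}+\frac{k(S)}{(d+S)^l}\Big)Y,\qquad a,d\ge0,\quad l\ge2, \tag{1.3}$$

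where $k$ is bounded, and obtained chains of successive improvements for $p>6$ or $p>8$. Further corrections are due to Guo and Pal [8] and to Maruyama and Takemura [18, 19]. Shao and Strawderman [20] corrected the positive-part estimator.

These results raise the question whether such a process can be brought to an end, that is, whether finitely many corrections can lead to an admissible estimator. An admissible improvement always exists by a compactness argument, but that argument does not provide a finite formula. To our knowledge, the only admissible estimator which has been shown in the literature to dominate (1.2) is that of Kubokawa [13]; see [15] and the concluding section of [18]. It is generalized Bayes for Stein's harmonic prior $|\mu|^{2-p}$, and it gives no improvement at $\mu=0$. Beyond the normal case, the inadmissibility of $Y$ for $p\geq 3$ is known very generally (Brown [5]), while constructions of admissible minimax estimators, such as [17], use spherical symmetry.

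In this paper the corrections are added to a prior, and the question is answered for every density (1.1) and for the following class of estimators.

**Definition 1.1.** A locally square integrable estimator $\delta$ is of *Stein type*, with *leading term* $g$, if

$$\delta(y)=y+g(y)+h(y),\qquad y\ne0,$$

where $g$ is $C^\infty$ outside the origin, $g(ty)=g(y)/t$ for $t>0$, and for some $0<\eta\le1$, as $|y|\to\infty$,

$$h(y)=O(|y|^{-1-\eta}),\qquad \sup_{|z|\le1}|h(y+z)-h(y)|=O(|y|^{-2-\eta}). \tag{1.4}$$

The main result, Theorem 4.2, gives a density $\pi$ depending only on $g$ and $\Sigma$ with the following property. Every inadmissible estimator of Stein type with leading term $g$ is strictly dominated by an admissible estimator

$$\frac{\int\mu f(Y-\mu)\pi(\mu)\,d\mu+\sum_{j=1}^{k}w_ja_jf(Y-a_j)}{\int f(Y-\mu)\pi(\mu)\,d\mu+\sum_{j=1}^{k}w_jf(Y-a_j)},\qquad a_j\in R^p,\quad w_j\ge0,\quad k<\infty. \tag{1.5}$$

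If $\Sigma=I$ and $g(y)=-by/|y|^2$, one density, equal to $|\mu|^{2-p}\log|\mu|$ for large $|\mu|$, serves for all $b$ and all $f$. The points and weights are determined by finitely many convex minimizations. Closed formulas for them, or a numerical bound on $k$, are not obtained.

In Section 2, the priors $\pi$ are introduced and the estimators (1.5) are shown to be admissible. The proof uses Blyth's method [4], and the risk expansion is of the kind used by Brown [7]. Logarithmic priors at the boundary of admissibility occur in [6] and [17], and the corresponding logarithmic gain over (1.2) occurs in [18].

In Section 3, the key estimate is proved. Under a bound on its weighted mass, a correction which raises the risk by a prescribed amount at its own distant support points is confined to a fixed ball. The argument is modelled on energy methods for free boundary problems [2].

In Section 4, the dominating estimators are constructed and examples are given. Enforcing a bound on the risk by adding a measure to the prior is the idea of Hodges and Lehmann [10]. Adding one point at a time is the exchange method, familiar for compact parameter sets [9, 12]. The result of Section 3 makes it terminate on the whole of $R^p$.

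In Section 5, $\pi$ is compared with the harmonic prior.

The following notation is used:

$$\langle x\rangle=(9+|x|^2)^{1/2},\qquad L(x)=\log\langle x\rangle,\qquad G(x)=\frac1{\langle x\rangle^{2}L(x)^{2}},\qquad M(x)=\langle x\rangle^{2-p}L(x).$$

The letters $c$ and $C$ denote positive constants which may change from line to line. Since $\langle x+z\rangle\le\langle x\rangle\langle z\rangle$, every product $w$ of real powers of $\langle x\rangle$, $L$ and $1+\log L$ satisfies, for some $k$,

$$w(x+z)\le Cw(x)\langle z\rangle^k. \tag{1.6}$$

For estimators with finite risk and $0\le t\le1$,

$$R(t\delta+(1-t)\delta',\mu)=tR(\delta,\mu)+(1-t)R(\delta',\mu)-t(1-t)E_\mu|\delta-\delta'|^2. \tag{1.7}$$

Two lemmas are needed. The second takes the place of the identity $\nabla f(z)=-zf(z)$ of the normal case.

**Lemma 1.1.** An estimator $\delta$ with bounded risk is locally square integrable, its risk is continuous, and

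$$\sup_\mu E_\mu\{\langle Y-\mu\rangle^k|\delta(Y)-Y|^2\}<\infty\quad\text{for every }k.$$

For fixed $C$, the risk functions of the estimators with $\sup_y|\delta(y)-y|\le C$ are uniformly equicontinuous.

*Proof.* Put $v(y)=\delta(y)-y$, so that $E_\mu|v|^2$ is bounded. Choose $t$ with $P(|Z|\le t)\ge1/2$. Integration of $E_\mu|v|^2$ over $|\mu-x|\le t+1$ shows that $\int_{|y-x|\le1}|v|^2dy$ is bounded in $x$. With (1.1), this gives the moment bound. Further,

$$R(\delta,\mu)=\operatorname{tr}\Sigma+\int\{2v(y)\cdot(y-\mu)+|v(y)|^2\}f(y-\mu)\,dy .$$

The integral over a ball is a sum of convolutions of an integrable function with a bounded one, and is therefore continuous. The integral outside a large ball is small, uniformly for $\mu$ in a compact set. The last assertion follows from the continuity in $L^1$ of the translates of $f$ and $zf(z)$. ∎

**Lemma 1.2.** Let $n=5p+16$. There exist a smooth function $\psi$ and a matrix-valued function $\kappa$ such that

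$$c\langle z\rangle^{-n}\le\psi(z)\le C\langle z\rangle^{-n},\qquad \psi*f\le C\psi,\qquad |\kappa|\le C\psi,\qquad \nabla\psi=\kappa*(zf).$$

*Proof.* Let $\hat f(\xi)=\int e^{-i\xi\cdot z}f(z)dz$. Since $EZ=0$, the Fourier transform of $zf(z)$ is $-i\Gamma(\xi)\xi$, where

$$\Gamma(\xi)=-\int_0^1\nabla^2\hat f(t\xi)\,dt$$

and $\nabla^2$ denotes the Hessian matrix. The matrix $\Gamma$ is smooth and $\Gamma(0)=\Sigma$, so it is invertible near $0$.

Take a nonzero Schwartz function $\varphi\ge0$ whose Fourier transform has compact support in this neighborhood. The squared modulus of a Schwartz function with sufficiently small spectrum will do. Define a Schwartz matrix $\kappa_0$ by $\hat\kappa_0=-\hat\varphi\,\Gamma^{-1}$. Then $\nabla\varphi=\kappa_0*(zf)$. Put $\psi=\varphi*\langle\cdot\rangle^{-n}$ and $\kappa=\kappa_0*\langle\cdot\rangle^{-n}$. The inequalities follow from (1.6). ∎

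## 2. Estimators based on a boundary prior

Write $\Sigma^{-1}\mu=r\omega$ with $r>0$ and $|\omega|=1$. A *boundary prior* is a positive $C^\infty$ function $\pi$ on $R^p$ such that

$$\pi(\mu)=\Phi(\omega)^2\,r^{2-p}\log r\qquad\text{for all large }r, \tag{2.1}$$

where $\Phi$ is a positive $C^\infty$ function on the unit sphere. The Laplace–Beltrami operator of the sphere is denoted by $\mathcal B$, with $\mathcal B=0$ if $p=1$. Let $m_\pi=f*\pi$, and let $\delta^\pi(y)=y+\gamma(y)$ be the posterior mean under $\pi$.

**Theorem 2.1.** For a boundary prior, $cM\le m_\pi\le CM$ and $|\gamma(y)|\le C/\langle y\rangle$. As $r\to\infty$,

$$R(\delta^\pi,\mu)=\operatorname{tr}\Sigma+\frac{4\mathcal B\Phi/\Phi-(p-2)^2}{r^2}-\frac1{(r\log r)^2}+O(r^{-3}). \tag{2.2}$$

*Proof.* Let $\mathcal S(w)$ be the class of smooth functions whose derivatives of each order $j\geq 0$ are $O(w(y)\langle y\rangle^{-j})$. Then $\pi\in\mathcal S(M)$ and $\pi\ge cM$. We have

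$$m_\pi(y)=E\pi(y-Z),\qquad m_\pi(y)\gamma(y)=-E\{Z\pi(y-Z)\}.$$

The bounds on $m_\pi$ follow from (1.6). By Taylor's formula with integral remainder and (1.6), both $m_\pi-\pi$ and $m_\pi\gamma-\Sigma\nabla\pi$ belong to $\mathcal S(M\langle y\rangle^{-2})$. Hence

$$\gamma-\Sigma\nabla\log\pi\in\mathcal S(\langle y\rangle^{-2}),\qquad \gamma\in\mathcal S(\langle y\rangle^{-1}).$$

A second application of Taylor's formula gives

$$\begin{aligned}R(\delta^\pi,\mu)-\operatorname{tr}\Sigma&=2E\{Z\cdot\gamma(\mu+Z)\}+E|\gamma(\mu+Z)|^2\\&=2\operatorname{tr}(\Sigma\nabla\gamma(\mu))+|\gamma(\mu)|^2+O(r^{-3})\\&=4\operatorname{tr}(\Sigma^2\nabla^2\sqrt\pi)/\sqrt\pi+O(r^{-3}).\end{aligned}$$

The operator $\operatorname{tr}(\Sigma^2\nabla^2)$ is the Laplacian in the variable $\Sigma^{-1}\mu$. With $t=\log r$ it equals $r^{-2}\{\partial_t^2+(p-2)\partial_t+\mathcal B\}$. Applying it to $\sqrt\pi=\Phi\,e^{-(p-2)t/2}t^{1/2}$, we obtain (2.2). ∎

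From now on, $\nu$ denotes a finite nonnegative measure with compact support, and $\delta^{\pi+\nu}$ is the posterior mean under $\pi(\mu)d\mu+\nu(d\mu)$. If $\nu$ has finite support, this is (1.5). Put

$$m_k(y)=\int\langle y-\mu\rangle^kf(y-\mu)\,\nu(d\mu),\qquad m=m_\pi+m_0,$$

$$D=\delta^{\pi+\nu}-\delta^\pi,\qquad \Delta(\mu)=R(\delta^{\pi+\nu},\mu)-R(\delta^\pi,\mu),\qquad e(y,\mu)=\delta^\pi(y)-\mu .$$

Then $|e|\le C\langle y-\mu\rangle$ and

$$m(y)D(y)=-\int e(y,\mu)f(y-\mu)\,\nu(d\mu). \tag{2.3}$$

For each fixed $\nu$, therefore, $D$ and $\Delta$ are bounded and decrease faster than every power.

**Theorem 2.2.** Let $\pi$ be a boundary prior.

(i) Every estimator $\delta^{\pi+\nu}$ is admissible.

(ii) If $c>0$, no estimator $\delta$ with bounded risk satisfies $R(\delta,\mu)\le R(\delta^\pi,\mu)-cG(\mu)$ for all large $|\mu|$.

*Proof.* Let $\Pi=\pi+\nu$, and put

$$\Lambda=\log(1+\log L),\qquad \zeta=(1-\varepsilon\Lambda)_+,\qquad \lambda(x)=\{\langle x\rangle L(x)(1+\log L(x))\}^{-1}.$$

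The function $\zeta$ has compact support and increases to $1$ as $\varepsilon\downarrow0$. Also $|\nabla\Lambda|\le\lambda$ and $\int\lambda^2d\Pi<\infty$. By (1.6),

$$|\zeta(\mu)-\zeta(y)|\le C\varepsilon\lambda(y)\langle y-\mu\rangle^k .$$

Let $\delta$ have bounded risk, and fix $y$. Denote by $E^y$ and $\|\cdot\|_j$ the expectation and the $L^j$ norm under the posterior distribution of $\mu$. Put

$$u=\delta^\Pi(y)-\mu,\qquad v=\delta(y)-\delta^\Pi(y),\qquad a=\|\zeta\|_2 .$$

Since $E^yu=0$ and $\|\zeta+a\|_2\le2a$,

$$\begin{aligned}E^y\{\zeta^2(|u|^2-|u+v|^2)\}&=-2v\cdot E^y\{(\zeta^2-a^2)u\}-a^2|v|^2\\&\le4a|v|\,\|(\zeta-a)u\|_2-a^2|v|^2\\&\le4\|\zeta-a\|_4^2\,\|u\|_4^2 .\end{aligned}$$

Here $\|\zeta-a\|_4\le2\|\zeta-\zeta(y)\|_4$ and $\|u\|_4\le2\|\mu-y\|_4$. The last expression is thus at most $C\varepsilon^2\lambda(y)^2E^y\langle y-\mu\rangle^{k'}$ for some $k'$. Integration with respect to $m(y)dy$ and (1.6) give

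$$\int\zeta^2\{R(\delta^\Pi,\mu)-R(\delta,\mu)\}\,\Pi(d\mu)\le C\varepsilon^2\int\lambda^2d\Pi. \tag{2.4}$$

Suppose that $R(\delta',\cdot)\le R(\delta^\Pi,\cdot)$. Apply (2.4) to $\delta=(\delta'+\delta^\Pi)/2$, use (1.7), and let $\varepsilon\downarrow0$. It follows that $\int E_\mu|\delta'-\delta^\Pi|^2\,\Pi(d\mu)=0$, which proves (i).

For (ii), take $\nu=0$. Since $\int G\pi\,d\mu=\infty$, the left side of (2.4) would tend to infinity as $\varepsilon\downarrow0$. ∎

## 3. Location of the corrections

The following bounds are uniform in $\nu$. In particular, they do not depend on the radius of its support.

**Theorem 3.1.** Let $\pi$ be a boundary prior, and let $A$, $c_0$ and $s_0$ be positive. Suppose that

$$\int G\,d\nu\le A,\qquad \Delta(\mu)\ge c_0G(\mu)\quad\text{for }\nu\text{-almost all }\mu\text{ with }|\mu|\ge s_0. \tag{3.1}$$

Then

$$|D(y)|\le C\langle y\rangle^{-3},\qquad|\Delta(\mu)|\le C\langle\mu\rangle^{-3}, \tag{3.2}$$

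where $C$ depends only on $f$, $\pi$, $A$, $c_0$ and $s_0$. Consequently $\nu$ is carried by a ball depending only on these quantities.

*Proof.* All constants in this proof are independent of $\nu$. Let $N=\psi*\nu$, with $\psi$ from Lemma 1.2. Since $G(\mu)\ge\langle\mu\rangle^{-4}$, we have $\int\langle\mu\rangle^{-4}d\nu\le A$. By (2.3) and the inequality $\langle y-\mu\rangle^{-4}\le\langle y\rangle^4\langle\mu\rangle^{-4}$,

$$m|D|\le Cm_1,\qquad m_k\le CN\ \ (k\le4),\qquad N(y)\le C\langle y\rangle^4,\qquad|D(y)|\le C\langle y\rangle^{p-2}N(y). \tag{3.3}$$

Define

$$H(s)=\int_{|\mu|>s}G\,d\nu+\int_{|y|>s}|D|^2m\,dy .$$

Steps (i)–(iii) below show that $H(s)\le Cs^{-p-5}$, and step (iv) deduces (3.2).

*(i) A localized risk inequality.* Put $q(y,\mu)=|D(y)|^2+2D(y)\cdot e(y,\mu)$. Then $\Delta(\mu)=\int qf(y-\mu)dy$, and (2.3) gives

$$\int qf(y-\mu)\,\nu(d\mu)=|D|^2(m_0-2m)\le-|D|^2m .$$

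Hence, for every measurable $w$ with $0\le w\le1$,

$$\int w\Delta\,d\nu+\int w|D|^2m\,dy\le\iint|w(\mu)-w(y)|\,|q|\,f(y-\mu)\,\nu(d\mu)\,dy. \tag{3.4}$$

Taking $w=1$ and using $\Delta\ge-\sup_\mu R(\delta^\pi,\mu)$ and (3.1), we obtain

$$\int|D|^2m\,dy\le C\nu(|\mu|<s_0)\le C .$$

Thus $H\le C$.

Now let $s\ge\max(s_0,3)$ and $\sqrt s\le\rho\le s$, and put

$$X=H(s)-H(s+\rho),\qquad \Omega_j=\{y:\ s+j\rho/8<|y|\le s+\rho-j\rho/8\},\quad j=0,1,2 .$$

Since $s\le\rho^2$,

$$s+\langle x\rangle+\langle y\rangle\le C\langle x-y\rangle^2\qquad\text{if }|x-y|\ge\rho/8\text{ and }\min(|x|,|y|)\le2s. \tag{3.5}$$

In (3.4), let $w(y)$ be $0$ for $|y|\le s+3\rho/8$, $1$ for $|y|\ge s+5\rho/8$, and linear in $|y|$ in between. By (3.1), the left side is at least $\min(1,c_0)H(s+\rho)$.

If $y\notin\Omega_2$ and $w(\mu)\ne w(y)$, then (3.5) applies to the pair $(\mu,y)$. By (3.3), $|q|\le C\langle y\rangle^{2p+4}\langle y-\mu\rangle$. For such pairs (1.1) therefore gives

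$$|q|f(y-\mu)\le Cs^{-p-5}\langle\mu\rangle^{-4}\langle y-\mu\rangle^{-p-1},$$

and they contribute at most $Cs^{-p-5}$ to (3.4).

If $y\in\Omega_2$, the inner integral in (3.4) is at most

$$C\rho^{-1}(|D|^2m_1+|D|m_2)\le C\rho^{-1}|D|m_2,$$

because $|D|m_1\le Cm_1^2/m$ and $m_1^2\le m_0m_2$.

Put $M_s=s^{2-p}\log s$ and $u=\sqrt{M_s+N}-\sqrt{M_s}$. Then

$$\frac N{2\sqrt{M_s+N}}\le u\le\frac N{2\sqrt{M_s}}. \tag{3.6}$$

On $\Omega_0$ the function $m_\pi$ is comparable to $M_s$. Since $m_2^2\le m_0m_4$, we have there

$$m_2^2/m\le\min(m_4,\ m_2^2/m_\pi)\le C\min(N,\ N^2/M_s)\le Cu^2 .$$

Schwarz's inequality now yields

$$H(s+\rho)\le\frac C\rho X^{1/2}\Big(\int_{\Omega_2}u^2dy\Big)^{1/2}+Cs^{-p-5}. \tag{3.7}$$

*(ii) A bound for the integral of $u^2$.* By Lemma 1.2 and (2.3),

$$\nabla N=\kappa*W,\qquad W=(zf)*\nu=-mD-\gamma m_0 .$$

Put $\tau=s^{-2p-4}$. The choice $n=5p+16$ gives

$$\int_{|z|\ge\rho/8}\langle z\rangle^{8-n}dz\le C\tau. \tag{3.8}$$

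Let $y\in\Omega_1$. For $x\notin\Omega_0$, (3.3) and (3.5) give $|W(x)|\le m_1(x)\le C\langle x-y\rangle^8$. These $x$ contribute at most $C\tau$ to $|\nabla N(y)|$. On $\Omega_0$ we have $|\gamma|\le C/s$ and $m\le CM_s+m_0$, and everywhere $\psi*m_0\le CN$. Hence, by Schwarz's inequality,

$$|\nabla N|\le C(M_s+N)^{1/2}\{\psi*(1_{\Omega_0}|D|^2m)\}^{1/2}+CN/s+C\tau\qquad\text{on }\Omega_1 .$$

With (3.6), this gives

$$|\nabla u|^2\le C\,\psi*(1_{\Omega_0}|D|^2m)+Cu^2/s^2+C\tau^2/M_s\qquad\text{on }\Omega_1. \tag{3.9}$$

The integral of the first term on the right is at most $CX$.

For $y\in\Omega_1$ and $\mu\notin\Omega_0$, (3.5) gives $\psi(y-\mu)\le C\langle y-\mu\rangle^{8-n}\langle\mu\rangle^{-4}$. By (3.6) and (3.8),

$$2\sqrt{M_s}\int_{\Omega_1}u\,dy\le\int_{\Omega_1}N\,dy\le C\nu(\Omega_0)+C\tau\le C(s\log s)^2X+C\tau. \tag{3.10}$$

Cover $\Omega_2$ by nonoverlapping cubes $Q\subset\Omega_1$ of side $c_1\rho$, where $c_1$ is a small constant. Poincaré's inequality on a cube gives

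$$\int_Qu^2dy\le(c_1\rho)^2\int_Q|\nabla u|^2dy+(c_1\rho)^{-p}\Big(\int_Qu\,dy\Big)^2 .$$

Insert (3.9). Since $\rho\le s$, the constant $c_1$ can be fixed so small that the term containing $u^2/s^2$ is absorbed in the left side. Summing over the cubes and using (3.10), we obtain

$$\int_{\Omega_2}u^2dy\le C\rho^2X+C\rho^{-p}s^{p+2}(\log s)^3X^2+C\rho^2s^{2p-2}\tau^2 .$$

Since $X\le C$ and $s^{p-1}\tau=s^{-p-5}$, (3.7) becomes

$$H(s+\rho)\le CX+C(s/\rho)^{1+p/2}(X\log s)^{3/2}+Cs^{-p-5}. \tag{3.11}$$

*(iii) Two iterations.* First take $\rho=s=2^j$ in (3.11). Put $F_j=H(2^j)+2^{-j}$ and $d_j=F_j-F_{j+1}=X+2^{-j-1}$. Then

$$F_j\le Cd_j+C(jd_j)^{3/2},$$

so that $d_j\ge c\min(F_j,\ F_j^{2/3}/j)$. For $x_j=F_j^{1/3}$ we have $d_j\le3x_j^2(x_j-x_{j+1})$. Therefore

$$x_{j+1}\le x_j-c_2\min(x_j,\ 1/j),\qquad j\ge j_0,$$

where we may assume that $0<c_2<1$ and $j_0\ge1/c_2$.

Now $x_{j_0}\le C$ and $\sum1/j=\infty$. Hence $x_j\le1/j$ for some index $j\geq j_0$ which is bounded independently of $\nu$. At such an index,

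$$x_{j+1}\le(1-c_2)x_j\le1/(j+1).$$

From there on $x_j$ decreases geometrically. Consequently $H(s)\le Cs^{-\alpha}$ for some $\alpha>0$.

Next take $\rho=s^{1-\beta}$, where $0<\beta<1/2$ and $\beta(p+2)<\alpha$. Since $X\le Cs^{-\alpha}$, the second term of (3.11) is at most $CX$. Substituting $X=H(s)-H(s+\rho)$, we find a constant $\theta<1$ such that

$$H(s+s^{1-\beta})\le\theta H(s)+Cs^{-p-5}.$$

Starting at $s$, this inequality can be applied $\lfloor s^\beta/2\rfloor$ times without leaving $[s,2s]$. Thus

$$H(2s)\le C\theta^{\lfloor s^\beta/2\rfloor}+Cs^{-p-5}\le Cs^{-p-5}.$$

*(iv) Conclusion.* Split the integral defining $N(y)$ at $|\mu|=|y|/2$. This gives

$$N(y)\le C\langle y\rangle^{4-n}+C\langle y\rangle^4H(|y|/2)\le C\langle y\rangle^{-p-1}.$$

The bound on $D$ follows from (3.3). The bound on $\Delta=\int qf(y-\mu)dy$ then follows from (1.6). Finally, $\langle\mu\rangle^{-3}=o(G(\mu))$, so (3.1) and (3.2) exclude any mass outside a fixed ball. ∎

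## 4. Admissible estimators dominating a given estimator

Let $\pi$ be a boundary prior, and let $U$ be a continuous real function on $R^p$, the desired upper bound for the risk. For $\varepsilon>0$ put

$$J(\nu)=\int|D|^2m\,dy+\int\{U(\mu)-\varepsilon G(\mu)-R(\delta^\pi,\mu)\}\,\nu(d\mu). \tag{4.1}$$

The following *correction procedure* starts from $\nu_0=0$.

1. If $R(\delta^{\pi+\nu_k},\mu)<U(\mu)$ for all $\mu$, stop.
2. Otherwise choose any point $a_{k+1}$ at which this inequality fails. Let $\nu_{k+1}$ minimize $J$ among the nonnegative measures on $\{a_1,\dots,a_{k+1}\}$, and return to step 1.

**Theorem 4.1.** Suppose that $U$ satisfies the following conditions.

(i) Some estimator $\delta$ with bounded risk has $R(\delta,\mu)<U(\mu)$ for all $\mu$.

(ii) For some positive $c_0$ and $s_0$, $U(\mu)\ge R(\delta^\pi,\mu)+c_0G(\mu)$ whenever $|\mu|\ge s_0$.

Then, for every sufficiently small $\varepsilon$, each minimization is a convex problem which has a solution, and the procedure stops after finitely many steps, however the points are chosen. It ends with an admissible estimator (1.5) whose risk is everywhere smaller than $U$.

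*Proof.* The estimator $\delta$ is first changed so as to agree with $\delta^\pi$ outside a compact set. The changed estimator is then used to verify (3.1).

*(a) Changing $\delta$.* Let $\delta'=(1-t)\delta+t\delta^\pi$. By (1.7), $R(\delta',\mu)\le U(\mu)-tc_0G(\mu)$ for $|\mu|\ge s_0$. By Lemma 1.1, $t>0$ can be fixed so that $U-R(\delta',\cdot)$ has a positive minimum on $|\mu|\le s_0$. Hence, for all small $\varepsilon$,

$$3\varepsilon\le c_0,\qquad R(\delta',\mu)\le U(\mu)-3\varepsilon G(\mu)\quad\text{for all }\mu. \tag{4.2}$$

Fix such an $\varepsilon$. Let $L_0$ be the value of $L$ on $|x|=s_0$, and for $\eta>0$ define

$$\theta(x)=\min\{1,\ \eta(\log L(x)-\log L_0)_+\},\qquad\chi=P(\theta),\qquad P(\theta)=1-3\theta^2+2\theta^3 .$$

The function $\chi$ has compact support and equals $1$ on $|x|\le s_0$. Put $\tilde\delta=\chi\delta'+(1-\chi)\delta^\pi$.

For given $y$ and $\mu$, write

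$$v=\delta'(y)-\delta^\pi(y),\qquad\sigma=\{\chi(\mu)(1-\chi(\mu))\}^{1/2},\qquad d=|\theta(y)-\theta(\mu)| .$$

On $[0,1]$ we have $|P'|\le4\sqrt{P(1-P)}$ and $|P''|\le6$. Thus $|\chi(y)-\chi(\mu)|\le4\sigma d+3d^2$, and

$$\begin{aligned}&|e+\chi(y)v|^2-\chi(\mu)|e+v|^2-(1-\chi(\mu))|e|^2\\&\qquad=(\chi(y)-\chi(\mu))\{2e\cdot v+(\chi(y)+\chi(\mu))|v|^2\}-\sigma^2|v|^2\\&\qquad\le(8\sigma d+6d^2)\,|v|\,(|e|+|v|)-\sigma^2|v|^2\\&\qquad\le22\,d^2(|e|+|v|)^2 .\end{aligned}$$

Since $|\nabla\theta|\le\eta\sqrt G$ almost everywhere, (1.6) gives $d^2\le C\eta^2G(\mu)\langle y-\mu\rangle^k$. Taking expectations and using Lemma 1.1, we obtain

$$R(\tilde\delta,\mu)\le\chi(\mu)R(\delta',\mu)+(1-\chi(\mu))R(\delta^\pi,\mu)+C\eta^2G(\mu),$$

with $C$ independent of $\eta$. Choose $\eta$ so that $C\eta^2\le\varepsilon$, and write $T=U-\varepsilon G$. By (4.2) and condition (ii),

$$R(\tilde\delta,\cdot)\le T-\varepsilon G,\qquad B\equiv\int|\tilde\delta-\delta^\pi|^2m_\pi\,dy<\infty. \tag{4.3}$$

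*(b) The minimizations.* For an estimator $\delta^*$ with bounded risk and $\int|\delta^*-\delta^\pi|^2m_\pi\,dy<\infty$, put

$$K(\delta^*,\nu)=\int|\delta^*-\delta^\pi|^2m_\pi\,dy+\int\{R(\delta^*,\mu)-T(\mu)\}\,\nu(d\mu).$$

Completing the square by means of (2.3), we find

$$K(\delta^*,\nu)=\int|\delta^*-\delta^{\pi+\nu}|^2m\,dy-J(\nu). \tag{4.4}$$

So $J(\nu)=\max_{\delta^*}\{-K(\delta^*,\nu)\}$ is a convex and lower semicontinuous function of the weights. By (4.3),

$$J(\nu)\ge\varepsilon\int G\,d\nu-B,$$

while $J(0)=0$. Therefore each minimizer $\nu_k$ exists, and

$$\int G\,d\nu_k\le B/\varepsilon. \tag{4.5}$$

Let $j\le k$, and let $\nu'$ be a nonnegative measure obtained from $\nu_k$ by adding a real number $t$ to the weight at $a_j$. By (4.4),

$$0\le J(\nu')-J(\nu_k)\le K(\delta^{\pi+\nu'},\nu_k)-K(\delta^{\pi+\nu'},\nu')=t\{T(a_j)-R(\delta^{\pi+\nu'},a_j)\}.$$

As $t\to0$, the last risk tends to $R(\delta^{\pi+\nu_k},a_j)$ by (2.3) and dominated convergence. Positive $t$ is always allowed, and small negative $t$ is allowed if $a_j$ has positive weight. Hence

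$$R(\delta^{\pi+\nu_k},a_j)\le T(a_j)\quad(j\le k),\qquad\text{with equality if }\nu_k\{a_j\}>0. \tag{4.6}$$

*(c) Termination.* By (4.5), (4.6) and condition (ii), every $\nu_k$ satisfies (3.1) with $A=B/\varepsilon$ and with $c_0/2$ in place of $c_0$. Thus (3.2) holds uniformly in $k$. Together with condition (ii), it shows that $R(\delta^{\pi+\nu_k},\cdot)<U$ outside a closed ball which does not depend on $k$. All the points $a_j$ lie in this ball.

By (3.2) and Lemma 1.1, the functions $U-R(\delta^{\pi+\nu_k},\cdot)$ are uniformly equicontinuous on the ball. The $k$th function is at least $\varepsilon G$ at $a_1,\dots,a_k$ and is not positive at $a_{k+1}$. The mutual distances of the points are therefore bounded below, so there are only finitely many of them. The final estimator is admissible by Theorem 2.2. ∎

Condition (i) is necessary for the conclusion. Condition (ii) is nearly so, because $\Delta=o(G)$ for every $\nu$, so that the conclusion implies $U\ge R(\delta^\pi,\cdot)-o(G)$.

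If $f$, $\pi$ and $U$ are spherically symmetric, the point mass at $a_j$ may be replaced by the uniform distribution on $|\mu|=|a_j|$. The risks in (4.6) are then constant on spheres, and the same proof gives a spherically symmetric estimator.

The next theorem shows that, for estimators of Stein type, $\pi$ can always be chosen so that condition (ii) holds.

**Theorem 4.2.** Assume (1.1). For every leading term $g$ there is a boundary prior $\pi$, depending only on $g$ and $\Sigma$, with the following property. If $\delta_0$ is an inadmissible estimator of Stein type with leading term $g$, then $\delta_0$ is strictly dominated by an admissible estimator (1.5). Such an estimator is reached in finitely many steps by the correction procedure with $U=R(\delta_0,\cdot)$ and any sufficiently small $\varepsilon$.

If $g=0$, or if $\Sigma=I$ and $g(y)=-by/|y|^2$, any boundary prior with $\Phi=1$ has this property.

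*Proof.* The function $v(y)=\delta_0(y)-y$ is locally square integrable and is bounded outside a ball. Hence $\delta_0$ has bounded, and so continuous, risk. The event $|Z|>|\mu|/2$ contributes $O(|\mu|^{-k})$ to the risk for every $k$. On its complement, (1.4) gives

$$v(\mu+Z)=g(\mu)+h(\mu)+\nabla g(\mu)Z+O(\langle Z\rangle^2|\mu|^{-2-\eta}).$$

Since $EZ=0$,

$$R(\delta_0,\mu)=\operatorname{tr}\Sigma+\frac{V(\omega)}{r^2}+O(r^{-2-\eta}),\qquad\frac{V(\omega)}{r^2}=2\operatorname{tr}(\Sigma\nabla g(\mu))+|g(\mu)|^2,$$

where $V$ is smooth on the sphere. By (2.2), for any boundary prior,

$$R(\delta_0,\mu)-R(\delta^\pi,\mu)=\frac{V-4\mathcal B\Phi/\Phi+(p-2)^2}{r^2}+\frac{1+o(1)}{(r\log r)^2}. \tag{4.7}$$

It will be shown that $\Phi$ can be chosen to make the first numerator nonnegative.

(i) $p\ge2$. The sphere is compact and connected, so the lowest eigenvalue $\lambda_1$ of $-4\mathcal B+V$ has a positive smooth eigenfunction. Take it as $\Phi$. The numerator is then the constant $\lambda_1+(p-2)^2$. A negative value would contradict Theorem 2.2 (ii). If $V$ is constant, as it is in the two cases named in the theorem, then $\Phi=1$.

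(ii) $p=1$. On each half-line, $g(\mu)=\beta\Sigma/\mu$ for a constant $\beta$, and $V=\beta^2-2\beta$. With $\Phi=1$ the numerator is $(\beta-1)^2$.

Since $(r\log r)^{-2}$ is comparable to $G$ for large $r$, (4.7) gives condition (ii) of Theorem 4.1 for $U=R(\delta_0,\cdot)$.

Finally, let $\delta_1$ dominate $\delta_0$. The two estimators differ on a set of positive measure, and $f>0$. By (1.7), $(\delta_0+\delta_1)/2$ strictly dominates $\delta_0$. This is condition (i) of Theorem 4.1. ∎

The estimators (1.5) also approximate every other admissible improvement.

**Corollary 4.1.** Let $\delta_0$ and $\pi$ be as in Theorem 4.2, and let $\delta$ be any admissible estimator dominating $\delta_0$. There are admissible estimators $\delta_1,\delta_2,\dots$ of the form (1.5), each strictly dominating $\delta_0$, such that $E_\mu|\delta_k-\delta|^2\to0$ for every $\mu$.

*Proof.* Put

$$U_k(\mu)=\min\{R(\delta_0,\mu),\ R(\delta,\mu)+\langle\mu\rangle/k\}.$$

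This function is continuous and equals $R(\delta_0,\mu)$ for large $|\mu|$. By (1.7), the risk of $(1-t)\delta+t\delta_0$ is everywhere smaller than $U_k$ for small $t>0$. Theorem 4.1 gives $\delta_k$ with $R(\delta_k,\cdot)<U_k$.

Fix $\mu_0$. The sequence $\delta_k$ is bounded in $L^2(f(y-\mu_0)dy)$. Let $\delta_\infty$ be the weak limit of a subsequence. By Mazur's lemma and $f>0$, suitable convex combinations of later and later terms converge to $\delta_\infty$ almost everywhere. Convexity and Fatou's lemma give $R(\delta_\infty,\mu)\le R(\delta,\mu)$ for all $\mu$. Since $\delta$ is admissible, (1.7) forces $\delta_\infty=\delta$ almost everywhere.

Thus $\delta_k\to\delta$ weakly. The convergence is strong because $\limsup_kR(\delta_k,\mu_0)\le R(\delta,\mu_0)$. ∎

**Corollary 4.2.** Assume (1.1) and $p\ge3$, and let $\pi$ be a boundary prior with $\Phi=1$. There exist admissible minimax estimators of the form (1.5). Every admissible minimax estimator is a limit of them in the sense of Corollary 4.1.

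*Proof.* The estimator $Y$ is of Stein type with $g=0$ and has the constant risk $\operatorname{tr}\Sigma$. It is minimax by (2.2) and Theorem 2.2 (ii).

It is inadmissible by the argument of [11] and [5], which runs as follows. Put $\varrho(y)=(a^2+|y|^2)^{1/2}$ with $a\ge3$. By Taylor's formula, the risk of $Y-b\Sigma^{-1}Y/\varrho(Y)^2$ is at most

$$\operatorname{tr}\Sigma-\frac b{\varrho(\mu)^2}\Big\{2(p-2)-\frac Ca-Cb\Big\},$$

with $C$ independent of $a$ and $b>0$. The braces are positive for large $a$ and small $b$. Theorem 4.2 and Corollary 4.1 now apply with $\delta_0=Y$. ∎

In the first two examples we use the fact that, in the normal case, an admissible estimator agrees almost everywhere with $\Sigma\nabla\log F$, where $F$ is the everywhere finite Laplace transform of a nonnegative measure (Brown [6], Berger and Srinivasan [3]).

**Example 4.1.** Let $Y$ be normal with $\Sigma=I$ and $p\ge3$. The estimator (1.2), the estimators of Li and Kuo, the estimators (1.3), and the positive parts of all these are of Stein type whenever their risks are finite. Their leading terms have the form $-by/|y|^2$. Each of them is therefore either admissible or strictly dominated by an admissible estimator (1.5), with one and the same $\pi$.

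The first alternative is excluded if the factor of $Y$ equals, for large $S$, a rational function $\phi(S)=1-b/S+O(S^{-2})$ with $b>0$; compare [22]. Indeed, restricting $F$ to a coordinate axis would make $t\phi(t^2)$ the logarithmic derivative of an entire function of $t$. Its residues would be positive, whereas their sum is $-b$. This covers (1.2), the estimators (1.3) with $b>0$, constant $k$ and integer $l$, and their positive parts.

**Example 4.2.** Let $Y$ be normal with any $\Sigma$ and any $p\ge1$. The empirical Bayes estimator

$$\hat A(\hat AI+\Sigma)^{-1}Y,\qquad\hat A=(S-\operatorname{tr}\Sigma)_+/p,$$

is of Stein type with $g(y)=-p\Sigma y/|y|^2$. The preliminary test estimator $1_{\{S>c\}}Y$, $c>0$, is of Stein type with $g=0$. Both vanish on a ball without vanishing identically, so neither agrees almost everywhere with an analytic function. Each is therefore strictly dominated by an admissible estimator (1.5).

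**Example 4.3.** Let $p\ge3$, and let the coordinates of $Z$ be independent and centered, each having a logistic, double exponential or Gumbel distribution with a known scale. Then (1.1) holds, and Corollary 4.2 gives admissible minimax estimators (1.5).

## 5. Comparison with the harmonic prior

Stein [21] suggested adding a point mass at the origin to the prior $|\mu|^{2-p}$. Maruyama and Strawderman [16] showed that the resulting estimators do not dominate (1.2). The following theorem extends their conclusion to every correction with compact support. The uncorrected estimator has the same risk as (1.2) at the origin [13, 15]. Hence Theorem 4.2 is false with the harmonic prior in place of $\pi$.

**Theorem 5.1.** Let $Y$ be normal with $\Sigma=I$ and $p\ge3$. Let $\delta$ be the posterior mean under $|\mu|^{2-p}d\mu+\nu(d\mu)$, where $\nu\ne0$ is a finite nonnegative measure with compact support. Then $R(\delta,\mu)>R(\delta^{JS},\mu)$ for some $\mu$.

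*Proof.* Put $\alpha=(p-2)/2$ and $s=|y|^2$. The marginal density is

$$m(y)=s^{-\alpha}P(\chi^2_{p-2}\le s)+m_0(y),$$

and $\delta=\delta^{JS}+\nabla\log(s^\alpha m)$. Let $\ell(s)$ be the mean of $\log(s^\alpha m)$ over the sphere $|y|^2=s$, and put $q(s)=(s\ell'(s))'$. The function $\ell(s)-\alpha\log s$ is smooth on $[0,\infty)$, so $q$ is bounded near $0$.

As $s\to\infty$, the function

$$s^\alpha m-1=s^\alpha m_0-P(\chi^2_{p-2}>s)$$

and its first two derivatives are $O(e^{-s/2+C\sqrt s})$. The same bound therefore holds for $\ell$, $\ell'$ and $q$. By Jensen's inequality, the spherical mean of $m_0$ is at least $ce^{-s/2}$, while $P(\chi^2_{p-2}>s)=O(s^{\alpha-1}e^{-s/2})$. Using $\log(1+x)=x+O(x^2)$, we obtain, for some $s_1$,

$$\ell(s)\ge cs^\alpha e^{-s/2},\qquad s\ge s_1. \tag{5.1}$$

Suppose that $R(\delta,\cdot)\le R(\delta^{JS},\cdot)$. By convexity, the same holds for the average of $\delta$ over the orthogonal group, which is $\delta^{JS}+2\ell'(S)Y$. The cross term in the difference of the risks is then nonpositive. Integration by parts gives

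$$0\ge E_\mu\{(\delta^{JS}-\mu)\cdot2\ell'(S)Y\}=4E_\mu q(S)\qquad\text{for all }\mu .$$

For $0<t<1$, multiply by $\exp\{t|\mu|^2/(2+2t)\}$ and integrate over $\mu$. The bound on $q$ justifies Fubini's theorem, and

$$\int_0^\infty q(s)\,s^\alpha e^{ts/2}ds\le0. \tag{5.2}$$

On the other hand, integrate by parts twice on $[s_1,\infty)$. Since

$$\{s(s^\alpha e^{ts/2})'\}'\ge\tfrac14t^2s^{\alpha+1}e^{ts/2},$$

(5.1) shows that the left side of (5.2) is at least

$$-C+ct^2\int_{s_1}^\infty s^{2\alpha+1}e^{-(1-t)s/2}ds,$$

with $c$ and $C$ independent of $t$. This tends to infinity as $t\uparrow1$, which contradicts (5.2). ∎
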